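\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{times}
\usepackage{fullpage}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\TNorm}[1]{\left\|#1\right\|_2}
\newcommand{\TNormS}[1]{\left\|#1\right\|_2^2}
\newcommand{\ONorm}[1]{\left\|#1\right\|_1}
\newcommand{\ONormS}[1]{\left\|#1\right\|_1^2}
\newcommand{\ZNorm}[1]{\left\|#1\right\|_0}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent {\em Proof:}}{\hspace*{\fill}\mbox{$\diamond$}\par\medskip}

\title{A Short Analysis of Randomized Rounding for Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

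\begin{abstract}
Fountoulakis, Kundu, Kontopoulou, and Drineas proved that randomly rounding an optimal solution of the $\ell_1$ relaxation of $k$-sparse PCA achieves additive error $\epsilon$ with at most $200k/\epsilon^2$ non-zero entries in expectation. We give a short, self-contained proof of their theorem. It rests on the fact that the rounding moves no entry by more than a small threshold, and it needs one application each of Markov's and Chebyshev's inequalities. The same proof shows that $15k/\epsilon$ non-zero entries suffice.
\end{abstract}

\paragraph{Keywords.} Sparse PCA, randomized rounding, $\ell_1$ relaxation.

\section{Introduction}

Let the rows of $\matX\in\mathbb{R}^{m\times n}$ record $n$ features of $m$ objects. The leading principal component of such data typically involves every feature, which makes it hard to read. Sparse Principal Components Analysis (PCA) asks instead for the direction of largest variance among those that involve at most $k$ features. In terms of the symmetric positive semidefinite (PSD) matrix $\matA=\matX^T\matX$, the problem is
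\begin{equation}\label{eqn:spca}
\max_{\x\in\mathbb{R}^n,\ \TNorm{\x}\le 1}\x^T\matA\x,\quad\mbox{s.t.}\quad\ZNorm{\x}\le k,
\end{equation}
where $\ZNorm{\x}$ counts the non-zero entries of $\x$. This problem is NP-hard (see, e.g.,~\cite{Mag17}). Fountoulakis, Kundu, Kontopoulou, and Drineas~\cite{FKKD17} proposed to relax it and then round the solution at random, and they proved an additive error guarantee for the result. The purpose of this note is to simplify the proof of that guarantee.

\vspace{0.05in}\noindent\textbf{Related work.} The only earlier proof that we know of is the original one, which has five lemmas. It estimates the variances of the rounded entries, splits the change in the objective into a linear and a quadratic term, and bounds both. Most of the effort goes into the quadratic term~\cite[Lemma~5]{FKKD17}, whose square is expanded into a sum over four indices and treated in four cases, using fourth moments.

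The closest later work is by Dey, Mazumder, Molinaro, and Wang~\cite{DMMW17}. They use the same rounding to prove a different statement: the relaxation is within a constant factor of eqn.~\eqref{eqn:spca}. They point out that~\cite{FKKD17} does not exploit positive semidefiniteness, and they use convexity to bound the expected objective value from below. We also use convexity, in the form of a tangent-plane inequality, and like them we work with the squared norm of the rounded vector. Other algorithms with guarantees start from a semidefinite relaxation and apply thresholding~\cite{CDWZ20} or random sampling~\cite{DZ25}. Finally, our description of the rounding by means of a threshold is familiar from network measurement~\cite{DLT05} and from matrix sparsification~\cite{AHK06}.

\vspace{0.05in}\noindent\textbf{The algorithm.} The method of~\cite{FKKD17} has two steps. The first is to solve the $\ell_1$-constrained problem of~\cite{JTU03},
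\begin{equation}\label{eqn:relaxed}
\max_{\x\in\mathbb{R}^n,\ \TNorm{\x}\le 1}\x^T\matA\x,\quad\mbox{s.t.}\quad\ONorm{\x}\le\sqrt{k}.
\end{equation}
The second is to pass the solution to Algorithm~\ref{alg:round}.\footnote{We take this solution to be non-zero. The zero vector is optimal only if $\matA=\mathbf{0}$, and in that case returning the zero vector satisfies every claim of Theorem~\ref{thm:main}.}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a non-zero vector $\x\in\mathbb{R}^n$ and a number $s>0$.}
\KwOut{a random vector $\hat{\x}\in\mathbb{R}^n$.}
\For{$i=1,\ldots,n$, independently,}{
Let $p_i=\min\left\{s\abs{\x_i}/\ONorm{\x},\,1\right\}$.\;
Let $\hat{\x}_i=\x_i/p_i$ with probability $p_i$, and $\hat{\x}_i=0$ otherwise.\;
}
\caption{The rounding step of~\cite{FKKD17}}
\label{alg:round}
\end{algorithm}

\vspace{0.05in}\noindent\textbf{Our results.} We keep the normalization of~\cite{FKKD17}, under which each row of $\matA$, and hence each column, has Euclidean norm at most one.\footnote{If these norms are bounded by some $R\ge1$ instead, apply Theorem~\ref{thm:main} to $\matA/R$ with accuracy $\epsilon/R$. The same conclusions then hold for $s\ge 15Rk/\epsilon$.}

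\begin{theorem}\label{thm:main}
Let $\matA\in\mathbb{R}^{n\times n}$ be a symmetric PSD matrix whose columns have Euclidean norm at most one, and let $\epsilon\in(0,1]$. Let $\x_{opt}$ and $\tilde{\x}_{opt}$ be optimal for eqns.~\eqref{eqn:spca} and~\eqref{eqn:relaxed}, respectively. Run Algorithm~\ref{alg:round} on $\tilde{\x}_{opt}$ with any $s\ge 15k/\epsilon$, and call the output $\hat{\x}_{opt}$. Then:
\begin{enumerate}
\item $\E\ZNorm{\hat{\x}_{opt}}\le s$.
\item With probability at least $3/4$, we have $\TNorm{\hat{\x}_{opt}}\le 1+0.15\epsilon$.
\item With probability at least $3/4$, we have
\begin{equation}\label{eqn:main}
\hat{\x}_{opt}^T\matA\hat{\x}_{opt}\ge\x_{opt}^T\matA\x_{opt}-\epsilon.
\end{equation}
\end{enumerate}
In fact, the last two bounds hold simultaneously with probability at least $3/4$.
\end{theorem}

Theorem~1 of~\cite{FKKD17} is the case $s=200k/\epsilon^2$. Our proof starts from the fact that every non-zero entry of the output is either an unchanged entry of the input or equal to $\pm\tau$, for one small threshold $\tau$. As a result, the second bound follows from the first. For the third bound, the quadratic term is non-negative and can be dropped, and the linear term is small because no entry moves by more than $\tau$. We never need to calculate the variance, or any higher moment, of a rounded entry. Since the algorithm is unchanged, we refer to~\cite{FKKD17} for experiments.

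\section{Proof of Theorem~\ref{thm:main}}

\subsection{Preliminaries}

Write $\tilde{\x}$ and $\hat{\x}$ for $\tilde{\x}_{opt}$ and $\hat{\x}_{opt}$, and let $\tau=\ONorm{\tilde{\x}}/s$. Then
\begin{equation}\label{eqn:tau}
\tau^2s=\tau\ONorm{\tilde{\x}}=\frac{\ONormS{\tilde{\x}}}{s}\le\frac{k}{s}\le\frac{\epsilon}{15}.
\end{equation}
Since $p_i=\min\{\abs{\tilde{\x}_i}/\tau,1\}$, Algorithm~\ref{alg:round} acts as follows:
\begin{itemize}
\item an entry with $\abs{\tilde{\x}_i}\ge\tau$ is left unchanged;
\item any other entry lies between $0$ and $\tau\sgn(\tilde{\x}_i)$, and is rounded to one of these two values.
\end{itemize}
In both cases $\E\hat{\x}_i=\tilde{\x}_i$. So the error $\z=\hat{\x}-\tilde{\x}$ has independent entries with $\E\z_i=0$ and $\abs{\z_i}\le\tau$.

\subsection{A bound for \texorpdfstring{$\ZNorm{\hat{\x}_{opt}}$}{the sparsity}}

As in~\cite{FKKD17}, the first claim of the theorem is immediate:
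\begin{equation}\label{eqn:zero}
\E\ZNorm{\hat{\x}}=\sum_{i=1}^n p_i\le\frac{\ONorm{\tilde{\x}}}{\tau}=s.
\end{equation}

\subsection{A bound for \texorpdfstring{$\TNorm{\hat{\x}_{opt}}$}{the Euclidean norm}}

We deduce the second claim from the first.

\begin{lemma}\label{lem:norm}
The bound $\TNorm{\hat{\x}}\le1+0.15\epsilon$ fails with probability at most $2/9$.
\end{lemma}

\begin{proof}
Each non-zero entry $\hat{\x}_i$ equals $\tilde{\x}_i$ or $\pm\tau$, and $\TNorm{\tilde{\x}}\le1$. Hence
$$\TNormS{\hat{\x}}\le 1+\tau^2\ZNorm{\hat{\x}}.$$
By eqns.~\eqref{eqn:tau} and~\eqref{eqn:zero}, the last term has expectation at most $\epsilon/15$. By Markov's inequality, it exceeds $0.3\epsilon$ with probability at most $2/9$. Otherwise, $\TNorm{\hat{\x}}\le\sqrt{1+0.3\epsilon}\le1+0.15\epsilon$.
\end{proof}

\subsection{Proving eqn.~(\ref{eqn:main})}

It remains to bound the loss in the objective.

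\begin{lemma}\label{lem:value}
Eqn.~\eqref{eqn:main} fails with probability at most $4/225$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $\ONorm{\x_{opt}}\le\sqrt{k}$, so $\x_{opt}$ is feasible for eqn.~\eqref{eqn:relaxed} and $\tilde{\x}^T\matA\tilde{\x}\ge\x_{opt}^T\matA\x_{opt}$. Since $\matA$ is PSD,
\begin{equation}\label{eqn:tangent}
\hat{\x}^T\matA\hat{\x}=\tilde{\x}^T\matA\tilde{\x}+2\z^T\matA\tilde{\x}+\z^T\matA\z\ \ge\ \x_{opt}^T\matA\x_{opt}+2\z^T\matA\tilde{\x}.
\end{equation}
The columns of $\matA$ have norm at most one, so $\TNorm{\matA\tilde{\x}}\le\ONorm{\tilde{\x}}$ by the triangle inequality. The $\z_i$ are independent, have mean zero, and satisfy $\abs{\z_i}\le\tau$. Together with eqn.~\eqref{eqn:tau}, this gives
\begin{equation}\label{eqn:linear}
\E\left(\z^T\matA\tilde{\x}\right)^2=\sum_{i=1}^n(\matA\tilde{\x})_i^2\,\E\z_i^2\le\tau^2\ONormS{\tilde{\x}}\le\left(\frac{\epsilon}{15}\right)^2.
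\end{equation}
By Chebyshev's inequality, $2\z^T\matA\tilde{\x}<-\epsilon$ has probability at most $4/225$.
\end{proof}

Since $2/9+4/225=0.24<1/4$, a union bound over Lemmas~\ref{lem:norm} and~\ref{lem:value} completes the proof of Theorem~\ref{thm:main}.

\vspace{0.1in}\noindent\textbf{Remark.} On the way to their theorem, the authors of~\cite{FKKD17} obtain the two-sided estimate $\abs{\hat{\x}^T\matA\hat{\x}-\tilde{\x}^T\matA\tilde{\x}}\le\epsilon$. Theorem~\ref{thm:main} does not need it, but it too can be proved without fourth moments, even if the symmetric matrix $\matA$ is not PSD. A variance is at most the corresponding second moment, so $\E\z_i^2\le\tau^2p_i$ when $\abs{\tilde{\x}_i}<\tau$, while $\z_i=0$ otherwise. Let $\matA_{*i}$ be the $i$-th column of $\matA$. The standard variance calculation for sampled matrix products (cf.~\cite{DKM06}) gives
$$\E\TNormS{\matA\z}=\sum_{i=1}^n\TNormS{\matA_{*i}}\E\z_i^2\le\E\TNormS{\z}\le\tau^2s\le\frac{\epsilon}{15}.$$
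By Cauchy--Schwarz, $\E\abs{\z^T\matA\z}\le\epsilon/15$. The identity in eqn.~\eqref{eqn:tangent} and eqn.~\eqref{eqn:linear} then give $\E\abs{\hat{\x}^T\matA\hat{\x}-\tilde{\x}^T\matA\tilde{\x}}\le\epsilon/5$. By Markov's inequality, the two-sided estimate holds with probability at least $4/5$.

\section{Open problems}

The optimality of $\tilde{\x}$ enters only in the first sentence of the proof of Lemma~\ref{lem:value}. Rounding any other non-zero feasible point of eqn.~\eqref{eqn:relaxed} therefore loses at most $\epsilon$ relative to that point, with the same probability. Eqn.~\eqref{eqn:relaxed} is not a convex problem, however, and in practice one computes a stationary point. Our argument does not say for which inputs such a point is nearly optimal. It also does not address the question, raised in~\cite{FKKD17}, of guarantees for several sparse components computed by deflation.

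\end{document}
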